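\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathscr{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\err}{err}

\begin{document}

\title[One learner for every metric]{Language learnability in the limit for general metrics: one learner for every metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alves (2021) showed that if a family of languages is learnable in the limit in a metric, then every increasing sequence in the family whose union is also in the family converges to that union. This condition is not sufficient in general. We replace it by an approximate tell-tale condition, which is necessary and sufficient for the existence of a learner, for every family and every metric. For an indexed family of recursive languages the learner can be made computable and independent of the metric. A single algorithm learns the family in every metric in which it can be learned at all, and in any other metric its limiting error is at most twice the best possible. The factor two is optimal. We also determine exactly which oracles make the condition sufficient in two harder settings. For uniformly recursively enumerable families they are those computing $\emptyset''$. For indexed families with conjectures given as indices they are those computing $\emptyset'$.
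\end{abstract}
\maketitle

\section{Introduction}

Gold (1967, \cite{gold}) showed that positive data do not allow the exact identification of a family containing an infinite language and all its finite subsets. Angluin (1980, \cite{angluin}) explained the obstruction through finite tell-tale sets. Baliga, Case and Jain (1999, \cite{bcj}) proved that, for indexed families, the mere existence of such sets yields an algorithm whose conjectures are eventually all correct. Metrics on languages appear in Wharton (1974, \cite{wharton}) and Niyogi (2006, \cite{niyogi}), and they allow one to ask only that the conjectures converge to the target. Alves (2021, \cite{alves}) obtained a necessary condition for this kind of learning in an arbitrary metric, and showed that it is sufficient for families containing all finite languages.

In this note we give a necessary and sufficient condition with no such restriction. It comes from a number $\rho_d(\CC)$ that determines, up to a factor two, the least limiting error with which a family $\CC$ can be learned in a metric $d$. For an indexed family, one algorithm achieves error at most $\rho_d(\CC)$ for all metrics at once, including noncomputable ones (Theorem \ref{main}). The theorems of Alves and of Baliga, Case and Jain follow as special cases. We then show that the effective statement fails for uniformly recursively enumerable families, and identify the oracles that restore it (Theorem \ref{oracles}).

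Our learner is built on the critical languages of Kleinberg and Mullainathan (2024, \cite{km}), introduced for language generation. If computability is ignored, sufficiency is a short step from their argument. It is also close in spirit to the analysis of densities by towers of languages in Kleinberg and Wei (2025, \cite{kw}). These constructions select a member of the family by testing inclusions between languages, and Racca, Valko and Sanyal (2026, \cite[Theorem 7.1]{rvs}) proved that membership queries alone cannot select members that are eventually contained in the target. The point that makes our learner effective is that a \emph{grammar} for the selected language can be computed even when its index in the family cannot.

\section{Exact and metric learnability in inductive inference}

We identify words, through a computable bijection, with elements of $\N=\{1,2,\dots\}$. Languages are recursively enumerable (r.e.) subsets of $\N$. A \emph{grammar} is a number $p$, naming the language $W_p$ in a standard enumeration. We write $K$ for the halting set. We use the standard facts that $K\equiv_T\emptyset'$ and $\{e:W_e=\N\}\equiv_T\emptyset''$ (see \cite{soare}).

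Throughout, $\CC=\{L_1,L_2,\dots\}$ is a family of nonempty languages, listed with repetitions allowed. It is an \emph{indexed family} if the relation $x\in L_i$ is decidable, and it is \emph{uniformly r.e.} if this relation is r.e. For $L\in\CC$ and a finite set $D\subseteq L$, put
\[
[D,L]=\{G\in\CC: D\subseteq G\subseteq L\}.
\]

\begin{definition}
A \emph{data set} is a nonempty finite sequence $s$ of words. Its set of entries is $\range(s)$, and $s\subseteq L$ abbreviates $\range(s)\subseteq L$. Concatenation is written $s\circ r$. A \emph{text} for $L$ is an infinite sequence $t$ whose set of entries is $L$, and $t_n$ is its initial segment of length $n$. A \emph{learner} $\cA$ assigns a grammar to each data set $s$. The language of this grammar is the \emph{conjecture} $\cA(s)$. A \emph{learning algorithm} is a computable learner.
\end{definition}

A metric $d$ is always defined on a set of languages containing $\CC$. A conjecture outside that set is regarded as infinitely far from the target. No computability is assumed of $d$. Distinct languages may be allowed to have distance zero, since no proof below uses the contrary.

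\begin{definition}
The \emph{limiting error} of $\cA$ on $\CC$ is
\[
\err_d(\cA)=\sup_{L\in\CC}\ \sup_{t\text{ a text for }L}\ \limsup_{n\to\infty}d(\cA(t_n),L).
\]
We say that $\cA$ \emph{learns $\CC$ in $d$} if $\err_d(\cA)=0$. Learning in the zero-one metric is called \emph{exact}.
\end{definition}

Exact learning in this sense is also known as behaviourally correct learning, because the grammars may keep changing after the language has settled. A \emph{tell-tale} for $L\in\CC$ is a finite $D\subseteq L$ with $[D,L]=\{L\}$. The two results we extend are the following.

\begin{theorem}[Baliga, Case and Jain, 1999]\label{bcjthm}
An indexed family is exactly learnable by an algorithm if and only if each of its members has a tell-tale.
\end{theorem}

\begin{theorem}[Alves, 2021]\label{alvesthm}
Suppose that an algorithm learns $\CC$ in $d$. If $G_1\subseteq G_2\subseteq\cdots$ are members of $\CC$ with union $L\in\CC$, then $d(G_n,L)\to0$.
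\end{theorem}

We need the locking argument of Blum and Blum \cite{blum} for an arbitrary property of conjectures. The usual proof applies.

\begin{lemma}[after Blum and Blum]\label{lock}
Let $\mathscr{P}$ be a set of languages. Suppose that on every text for $L$ all but finitely many conjectures of $\cA$ lie in $\mathscr{P}$. Then every data set $s\subseteq L$ has an extension $l\subseteq L$ such that $\cA(l\circ r)\in\mathscr{P}$ for all data sets $r\subseteq L$.
\end{lemma}

\begin{proof}
Otherwise, starting from $s$, we can alternately append a data set from $L$ that produces a conjecture outside $\mathscr{P}$, and the next entry of a fixed text for $L$. The result is a text for $L$ with infinitely many conjectures outside $\mathscr{P}$.
\end{proof}

\section{Results: One learner for every metric}

The main result is stated in terms of the following quantity.

\begin{definition}
An \emph{$\varepsilon$-tell-tale} for $L\in\CC$ is a finite $D\subseteq L$ such that $d(G,L)\le\varepsilon$ for all $G\in[D,L]$. The \emph{tell-tale radius} of $\CC$ is
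\[
\rho_d(\CC)=\sup_{L\in\CC}\ \inf_{D\subseteq L\text{ finite}}\ \sup_{G\in[D,L]}d(G,L).
\]
Thus $\rho_d(\CC)=0$ if and only if every member has an $\varepsilon$-tell-tale for every $\varepsilon>0$.
\end{definition}

\begin{theorem}\label{main}
For every family $\CC$ there is a learner $\cU$, with all conjectures in $\CC$, such that for every metric $d$ and every learner $\cA$,
\begin{equation}\label{ineq}
\err_d(\cU)\ \le\ \rho_d(\CC)\ \le\ 2\err_d(\cA).
\end{equation}
On every text for a member of $\CC$, the learner $\cU$ conjectures that member infinitely often. If $\CC$ is an indexed family, then $\cU$ is a learning algorithm, and a program for it can be computed from a decision procedure for $\CC$.
\end{theorem}

\begin{proof}
\emph{The learner.} Call an index $i$ \emph{consistent} with a finite sequence $s$ if $s\subseteq L_i$. Given a data set $s$ of length $n$, let $s^-$ be $s$ without its last entry. Let $k(s)$ be the least $i\le n$ that is consistent with $s^-$ but not with $s$, and let $k(s)=n$ if there is none. Put
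\[
I(s)=\{i\le k(s): s\subseteq L_i\}.
\]
Following \cite{km}, call $i\in I(s)$ \emph{critical} if $L_i\subseteq L_j$ for all $j\in I(s)$ with $j<i$. If $I(s)$ is nonempty, its least element is critical, and we let $c(s)$ be the largest critical index. If $I(s)$ is empty, let $c(s)=1$. Define $\cU(s)=L_{c(s)}$.

\emph{Computability.} Let $\CC$ be an indexed family. The finite set $I(s)$ is computable from $s$, and we may assume it is nonempty. Write $L_i^m=L_i\cap\{1,\dots,m\}$. As in \cite{km}, call $i\in I(s)$ \emph{$m$-critical} if $L_i^m\subseteq L_j$ for all $j\in I(s)$ with $j<i$. The largest $m$-critical index $c_m$ is computable from $s$ and $m$. We claim that
\begin{equation}\label{union}
L_{c(s)}=\bigcup_{m=1}^{\infty}L_{c_m}^m .
\end{equation}
A critical index is $m$-critical, so $c(s)\le c_m$ for every $m$. Since $c_m$ is $m$-critical and $c(s)\in I(s)$, it follows that $L_{c_m}^m\subseteq L_{c(s)}$. Conversely, each of the finitely many noncritical indices in $I(s)$ fails to be $m$-critical for all large $m$. Hence $c_m=c(s)$ for all large $m$, and \eqref{union} follows. The right side of \eqref{union} can be enumerated uniformly in $s$ and in a decision procedure for $\CC$. By the $s$-$m$-$n$ theorem, we can compute a grammar for it.

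\emph{The first inequality.} Fix $L=L_z$. For each $j<z$ with $L\not\subseteq L_j$, choose a word in $L\setminus L_j$, and let $D_L$ be the set of chosen words. Let $t$ be a text for $L$. We claim that
\begin{equation}\label{between}
\cU(t_n)\in[\range(t_n),L]\qquad\text{whenever } n>z \text{ and } D_L\subseteq\range(t_{n-1}).
\end{equation}
For such $n$ and for $j\le z$, consistency of $j$ with $t_{n-1}$ and consistency of $j$ with $t_n$ are both equivalent to $L\subseteq L_j$. Therefore $k(t_n)\ge z$, and $z$ is a critical element of $I(t_n)$. So $c(t_n)\ge z$, and criticality of $c(t_n)$ gives $L_{c(t_n)}\subseteq L_z$. As $c(t_n)$ is consistent with $t_n$, this proves \eqref{between}. In particular, for each finite $D\subseteq L$ we have $\cU(t_n)\in[D,L]$ for all large $n$. Hence $\err_d(\cU)\le\rho_d(\CC)$.

\emph{Infinitely many correct conjectures.} Along $t$ each index ceases to be consistent at most once, so $k(t_n)\to\infty$. There are therefore infinitely many $n$ such that $k(t_m)>k(t_n)$ for all $m>n$. Take such an $n$, large enough for \eqref{between}. If $c(t_n)$ ceased to be consistent at a time $m>n$, we would have $k(t_m)\le c(t_n)\le k(t_n)$, which is false. So $L\subseteq\cU(t_n)$, and \eqref{between} gives equality.

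\emph{The second inequality.} We may assume that $\err_d(\cA)$ is finite. Let $\gamma>\err_d(\cA)$ and $L\in\CC$. By Lemma \ref{lock}, there is $l\subseteq L$ with $d(\cA(l\circ r),L)<\gamma$ for all data sets $r\subseteq L$. Any $G\in[\range(l),L]$ has a text beginning with $l$. All late conjectures on this text are within $\gamma$ of both $G$ and $L$, so $d(G,L)<2\gamma$. Thus $\rho_d(\CC)\le2\gamma$, and we let $\gamma$ decrease to $\err_d(\cA)$.
\end{proof}

\begin{remark}
Kleinberg and Wei \cite[Theorem 2.1]{kw} gave a learner, not required to be computable, whose conjectures are eventually contained in the target and infinitely often equal to it. The cutoff $k(s)$ serves only to retain the latter property. The argument for it is the classical one by nondeficiency stages (see \cite{soare}).
\end{remark}

\begin{remark}[The factor two is optimal]
Let $\CC$ be the indexed family consisting of $\N$ and its nonempty finite subsets, and take distinct languages $H_1,H_2\notin\CC$. Let $d_i$ give two distinct languages distance $1$ if one of them is $H_i$, and distance $2$ otherwise. The learner that always conjectures $H_i$ has error $1$ in $d_i$, while $\rho_{d_i}(\CC)=2$. A learner with error less than $2$ in $d_i$ eventually conjectures only the target or $H_i$. If this held for both values of $i$, it would learn $\CC$ exactly, contrary to Gold's theorem. So no learner chosen independently of the metric achieves a factor smaller than two.
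\end{remark}

The case of zero error gives the characterization. We include a condition on random data, which shows that the tell-tales are forced by a much weaker requirement than convergence on all texts. For exact learning, results of that kind are due to Angluin \cite{angluin88} and to Kalavasis, Mehrotra and Velegkas \cite{kmv}. A \emph{randomized learner} assigns to each data set a probability distribution on grammars.

\begin{corollary}\label{char}
For every family $\CC$ and every metric $d$, the following are equivalent.
\begin{enumerate}
\item[(a)] Some learner learns $\CC$ in $d$.
\item[(b)] Every $L\in\CC$ has an $\varepsilon$-tell-tale for every $\varepsilon>0$.
\item[(c)] If $L,G_1,G_2,\ldots\in\CC$, each $G_n$ is contained in $L$, and each word of $L$ lies in all but finitely many $G_n$, then $d(G_n,L)\to0$.
\item[(d)] Some randomized learner has the following property. For every $L\in\CC$, every probability distribution $\mu$ with support $L$, and every $\varepsilon>0$, its conjecture on $n$ independent samples from $\mu$ is at distance less than $\varepsilon$ from $L$ with probability greater than $1/2$, for all large $n$.
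\item[(e)] The learner $\cU$ learns $\CC$ in $d$.
\end{enumerate}
For an indexed family, they are also equivalent to learnability in $d$ by an algorithm.
\end{corollary}

\begin{proof}
Theorem \ref{main} gives the equivalence of (a), (b) and (e), and the last assertion. A sequence as in (c) eventually lies in $[D,L]$ for each finite $D\subseteq L$, so (b) implies (c). If $L$ has no $\varepsilon$-tell-tale, choose $G_n\in[L\cap\{1,\dots,n\},L]$ with $d(G_n,L)>\varepsilon$. This sequence violates (c). Independent samples from $\mu$ almost surely form a text for its support, so (a) implies (d).

Finally assume (d), and fix $L\in\CC$ and $\varepsilon>0$. Let $\Delta$ be the complete metric space of probability distributions with support contained in $L$, under the $\ell^1$ distance. For $\mu\in\Delta$, let $f_n(\mu)$ be the probability that the conjecture on $n$ samples from $\mu$ is at distance less than $\varepsilon$ from $L$. Since $|f_n(\mu)-f_n(\nu)|\le n\|\mu-\nu\|_1$, the sets
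\[
F_N=\{\mu\in\Delta: f_n(\mu)\ge1/2\text{ for all }n\ge N\}
\]
are closed. By (d), they cover the distributions with support $L$. The other distributions lie in the sets $\{\mu:\mu(x)=0\}$ with $x\in L$, which are closed and have empty interior. By Baire's theorem some $F_N$ has nonempty interior. This interior contains a distribution $\mu_0$ with finite support $D$, since such distributions are dense.

Let $G\in[D,L]$, and let $\nu$ have support $G$. For small $\eta>0$, the distribution $(1-\eta)\mu_0+\eta\nu$ lies in $F_N$ and has support $G$. On a large sample from it, the conjecture is within $\varepsilon$ of $L$ with probability at least $1/2$, and within $\varepsilon$ of $G$ with probability greater than $1/2$. These events intersect, so $d(G,L)<2\varepsilon$. Thus $D$ is a $2\varepsilon$-tell-tale, and (b) holds.
\end{proof}

\begin{remark}
Theorem \ref{alvesthm} is the implication from (a) to (c) for increasing sequences. Theorem \ref{bcjthm} is the case of the zero-one metric. If $d(L,G)$ is $0$ when $L\triangle G$ is finite and $1$ otherwise, then (b) becomes the weak tell-tale condition for learning with finitely many anomalies (see \cite{tz}).
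\end{remark}

We now ask how far the effective part of Theorem \ref{main} extends. Say that an oracle $X$ \emph{suffices for $\CC$} if, for every metric $d$ with $\rho_d(\CC)=0$, some $X$-computable learner learns $\CC$ in $d$. This learner may depend on $d$. Say that $X$ \emph{suffices with indices} if the learner can be required to name each conjecture by an index in the given list of $\CC$. We have shown that the empty oracle suffices for every indexed family.

\begin{theorem}\label{oracles}
Let $X\subseteq\N$.
\begin{enumerate}
\item[(i)] $X$ suffices for every uniformly r.e.\ family if and only if $X\ge_T\emptyset''$. The same is true with indices.
\item[(ii)] $X$ suffices with indices for every indexed family if and only if $X\ge_T\emptyset'$.
\end{enumerate}
In each part, one family and one metric witness the necessity for all $X$.
\end{theorem}

\begin{proof}
The index $c(s)$ is determined by finitely many questions of the forms $x\in L_i$ and $L_i\subseteq L_j$. The oracle $\emptyset''$ answers them for a uniformly r.e.\ family, and $\emptyset'$ answers them for an indexed family. This proves sufficiency in both parts. In (i) an index can be computably converted into a grammar, so it is enough to prove necessity for grammars.

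\emph{The metric for (i).} For any family $\CC$, associate to $L\in\CC$ the binary sequence whose entry $2j-1$ records whether $j\in L$, and whose entry $2j$ records whether $L\subseteq L_j$. For distinct $L,G\in\CC$, let $d_\CC(L,G)=2^{-m}$, where $m$ is the first position at which their sequences differ. Give distance $1$ to any two distinct languages that are not both in $\CC$. This is a metric on all languages.

Given $L\in\CC$ and $m$, let $D$ consist of $L\cap\{1,\dots,m\}$ together with a word of $L\setminus L_j$ for each $j\le m$ such that $L\not\subseteq L_j$. The sequence of every $G\in[D,L]$ agrees with that of $L$ in its first $2m$ entries. Hence $\rho_{d_\CC}(\CC)=0$. Moreover, a learner that learns $\CC$ in $d_\CC$ has the following property:
\begin{itemize}
\item[$(*)$] if $L\in\CC$ and $x\in L$, then on every text for $L$ all but finitely many conjectures belong to $\CC$, are contained in $L$, and contain $x$.
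\end{itemize}

\emph{The family for (i).} Fix a computable coding of pairwise distinct words $a_e$, $b_k$, $w_{e,n}$, $x_{z,y}$, with all subscripts ranging over $\N$. Let $\CC$ consist of the languages
\begin{align*}
T&=\{b_j:j\in\N\}\cup\{x_{z,y}:z,y\in\N\},\\
P_k&=\{b_j:j\ne k\}\cup\{x_{z,y}: y\in\N\text{ and }(z<k\text{ or }z\in K)\},\\
Q_{k,z,y}&=\begin{cases}P_k\cup\{x_{z,y}\}&\text{if }y\notin K,\\ P_k\cup\{x_{z,y},b_k\}&\text{if }y\in K,\end{cases}\\
E&=\{a_e:e\in\N\}\cup\{w_{e,n}:e\in\N,\ n\in W_e\},\\
E_e&=(E\setminus\{a_e\})\cup\{w_{e,n}:n\in\N\}.
\end{align*}
This family is uniformly r.e. Suppose that an $X$-computable learner $\cA$ learns it in $d_\CC$. We show first that $X$ computes $K$, and then that it computes $\emptyset''$.

\emph{The oracle computes $K$.} By $(*)$ and Lemma \ref{lock}, there is $l_0\subseteq T$ with $\cA(l_0\circ r)\in\CC$ for all data sets $r\subseteq T$. Fix $k$ greater than every subscript occurring in $l_0$, so that $l_0\subseteq P_k$. Applying the lemma again, extend $l_0$ to $l\subseteq P_k$ with $\cA(l\circ r)\subseteq P_k$ for all data sets $r\subseteq P_k$. Let $u$ be a computable text for $P_k$. For $z\ge k$ and $y,n\in\N$, put
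\[
H(z,y,n)=\cA\bigl(l\circ(x_{z,y})\circ u_n\bigr).
\]
These languages belong to $\CC$, and $X$ computes grammars for them uniformly. They have two properties.
\begin{enumerate}
\item[(A)] If $y\notin K$, then $x_{z,y}\in H(z,y,n)$ for some $n$.
\item[(B)] If $y\in K$ and $x_{z,y}\in H(z,y,n)$, then $b_k\in H(z,y,n)$ if and only if $z\notin K$.
\end{enumerate}
Property (A) follows from $(*)$, because $l\circ(x_{z,y})\circ u$ is then a text for $Q_{k,z,y}$. For (B), suppose first that $z\in K$. Then $x_{z,y}\in P_k$, so $H(z,y,n)$ is contained in $P_k$ and omits $b_k$. Suppose instead that $z\notin K$. Since $H(z,y,n)$ contains $x_{z,y}$, it is neither $E$ nor any $E_e$. The only other members of $\CC$ that omit $b_k$ are $P_k$ and the languages $Q_{k,z',y'}$ with $y'\notin K$. None of these contains $x_{z,y}$, because $z\ge k$, $z\notin K$ and $y\neq y'$. Hence $b_k\in H(z,y,n)$.

Assume now that $K\not\le_TX$, so that $\N\setminus K$ is not r.e.\ in $X$. For each $z\ge k$, the set
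\[
Y_z=\{y: x_{z,y}\in H(z,y,n)\text{ for some }n\}
\]
is r.e.\ in $X$ and contains $\N\setminus K$ by (A). It cannot equal $\N\setminus K$, so it meets $K$. Together with (B), this gives, for all $z\ge k$,
\[
z\notin K\iff \text{there are } y\in K\text{ and }n\text{ with }\{x_{z,y},b_k\}\subseteq H(z,y,n).
\]
Thus $\N\setminus K$ is r.e.\ in $X$ after all. This contradiction proves $K\le_TX$.

\emph{The oracle computes $\emptyset''$.} By $(*)$ and Lemma \ref{lock}, there is $l'\subseteq E$ such that, for all data sets $r\subseteq E$, the conjecture $\cA(l'\circ r)$ belongs to $\CC$ and is contained in $E$. We claim that for every $e$ with $a_e\notin\range(l')$,
\begin{equation}\label{tot}
W_e=\N\iff a_e\notin\cA(l'\circ r)\text{ for some data set }r\subseteq E.
\end{equation}
If $W_e=\N$, then $E_e=E\setminus\{a_e\}$. So $l'$ extends to a text for $E_e$, and $(*)$ supplies $r$. Conversely, a member of $\CC$ that is contained in $E$ and omits $a_e$ must be $E_e$, and $E_e\subseteq E$ implies $W_e=\N$.

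Since $K\le_TX$, the right side of \eqref{tot} is r.e.\ in $X$. Only finitely many $e$ were excluded, so $\{e:W_e=\N\}$ is r.e.\ in $X$. Its complement is r.e.\ in $K$, hence also in $X$. Therefore $\emptyset''\le_TX$, which completes (i).

\emph{Necessity in (ii).} Here we use the largest frequency of disagreement,
\begin{equation}\label{delta}
\delta(L,G)=\sup_{n\in\N}\frac{|(L\triangle G)\cap\{1,\dots,n\}|}{n},
\end{equation}
which is a metric on all languages. Let $R_0$ be the set of even numbers, and for $e\ge1$ let
\[
R_e=(R_0\setminus\{2e\})\cup\{m\text{ odd}: e\text{ is enumerated into }K\text{ within }m\text{ steps}\}.
\]
These languages are distinct and form an indexed family. If $e\in K$, then $R_e\not\subseteq R_0$ and $\delta(R_e,R_0)\ge1/2$. If $e\notin K$, then $R_e\subseteq R_0$ and $\delta(R_e,R_0)=1/(2e)$. So $\{2,4,\dots,2m\}$ is a $1/(2m)$-tell-tale for $R_0$. For $e\ge1$, every member other than $R_e$ contains $2e$. Such a member is not contained in $R_e$, and is at distance at least $1/(2e)$ from it. In particular, the tell-tale radius of the family is zero.

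Suppose that an $X$-computable learner $\cA$ learns this family in $\delta$ using indices. Lemma \ref{lock} gives $l\subseteq R_0$ with $\delta(\cA(l\circ r),R_0)<1/2$ for all data sets $r\subseteq R_0$. For $e\ge1$ with $2e\notin\range(l)$, we then have
\[
e\notin K\iff\cA(l\circ r)=R_e\text{ for some data set }r\subseteq R_0.
\]
Indeed, if $e\notin K$, then $l$ extends to a text for $R_e\subseteq R_0$, and on that text the conjectures eventually equal $R_e$. If $e\in K$, the choice of $l$ excludes $R_e$. The right side is r.e.\ in $X$, because the learner outputs indices in a list without repetitions. Hence $K\le_TX$.
\end{proof}

\begin{remark}
If the family need not be effectively listed, no oracle suffices, even for exact learning. This is a known counting phenomenon (compare \cite{js}). Take disjoint infinite decidable sets $N_1,N_2,\dots$. For $S\subseteq\N$, let $\CC_S$ consist of the sets $N_j$ with $j\in S$ and the nonempty finite subsets of the sets $N_j$ with $j\notin S$. Every member of $\CC_S$ has a tell-tale. By Gold's theorem no learner exactly learns two different families $\CC_S$, and an oracle computes only countably many learners.
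\end{remark}

The metric $d_\CC$ also describes all the metrics in which $\CC$ can be learned. Within $\CC$, the sets $[D,L]$ form a neighbourhood base at $L$ for $d_\CC$; this is the topology used in \cite{kw}. So Corollary \ref{char} says that some learner learns $\CC$ in $d$ exactly when the identity map from $(\CC,d_\CC)$ to $(\CC,d)$ is continuous. Theorem \ref{alvesthm} tests this continuity only along increasing sequences. We close with two families of infinite languages that pass that test trivially, and of which exactly one is learnable.

\begin{example}
For $a\in\{1,2\}$ and a finite set $F$ of primes, let
\[
S_F^a=\{n\in\N: p^a\nmid n\text{ for all }p\in F\},
\]
and let $\CC_a$ be the indexed family of these sets. We have $S_{F'}^a\subseteq S_F^a$ if and only if $F\subseteq F'$. Every increasing sequence in $\CC_a$ is therefore eventually constant, so the condition of Theorem \ref{alvesthm} holds in every metric. Neither family is exactly learnable, since $\N=S^a_\emptyset$ has no tell-tale. Consider the metric $\delta$ of \eqref{delta}.

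For $a=2$, suppose that $S^2_{F'}\in[S^2_F\cap\{1,\dots,m^2\},S^2_F]$. Each $q\in F'\setminus F$ has $q^2\in S^2_F\setminus S^2_{F'}$, so $q>m$. Hence
\[
\delta(S^2_{F'},S^2_F)\le\sum_{q>m}q^{-2}\le 1/m.
\]
Thus the algorithm $\cU$ learns $\CC_2$ in $\delta$.

For $a=1$, if $F$ consists of primes greater than $m$, then $S^1_F$ contains $\{1,\dots,m\}$ and has density $\prod_{p\in F}(1-1/p)$. This product can be made arbitrarily small, because the sum of the reciprocals of the primes diverges. So $\rho_\delta(\CC_1)=1$, and by \eqref{ineq} every learner has limiting error at least $1/2$ on $\CC_1$.
\end{example}

\end{document}
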